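# Normalization Can Spread the Graph Fourier Basis Only as Far as Connected Subgraphs Pack

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier basis is expected to consist of global modes, but Laplacian eigenvectors often concentrate on a few vertices. Guo et al. (2025) observed that normalizing the Laplacian removes part of this localization. We ask how much the best possible normalization removes, when all edge weights, self-loops, signs and phases may be chosen freely.

We answer this for every connected graph. Let $\nu_t$ be the largest number of disjoint connected sets of $t$ vertices, and let $\rho=\frac1n\sum_{t=1}^n\nu_t$. We prove two matching statements. (1) Every Hermitian operator with simple spectrum supported on the graph has mean eigenvector entropy $O(\rho)$. (2) Some normalized Laplacian with positive edge weights and self-loops has mean eigenvector entropy $\Omega(\rho)$.

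In particular, the complete binary tree can be reweighted so that its modes occupy a constant fraction of the vertices, in geometric mean. On the complete $k$-ary tree, the best possible is $n^{\Theta(1/\log k)}$ vertices.

## 1. Introduction

Spectral graph learning treats the eigenvectors of a graph Laplacian as a Fourier basis. Guo et al. (2025) question this practice, partly because the eigenvectors need not extend over the graph. They measure this on Cora by $\mathrm{loc}(\mathbf u)=\sum_v|\mathbf u(v)|^4$, and find less localization for the normalized Laplacian than for the unnormalized one.

Degree normalization is one choice among many, and current models also learn edge weights, add self-loops and attach phases to edges. This raises two questions:

- **The localization that no normalization removes.** Can the edge set alone force most eigenvectors to concentrate, whatever the weights?
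- **The localization that some normalization removes.** When the edge set presents no such obstacle, can one choice of weights spread the whole basis?

The same graph parameter answers both. For **question 1**, we turn a shortage of disjoint connected subgraphs into a ceiling on entropy (Section 3). For **question 2**, we build weights that reach the ceiling up to a constant factor (Section 4). Hence **the best achievable logarithm of the support size of a graph Fourier mode, averaged over the spectrum, is $\Theta(\rho)$ on every connected graph.** All proofs are in the appendices.

## 2. Background

### 2.1. Shift Operators and Localization

**Graph.** Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $n\ge2$ vertices. Logarithms have base 2. Implied constants are absolute unless stated otherwise.

**Shift operators.** A *shift operator* is a Hermitian matrix $\mathbf M$ with $\mathbf M_{uv}=0$ whenever $u\ne v$ are non-adjacent. It is *simple* if its eigenvalues are distinct, so that its Fourier basis is unique up to phases.

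A *reweighted Laplacian* is a shift operator $\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Here $\mathbf A$ is symmetric, positive on the edges and the diagonal, and zero elsewhere, and $\mathbf D$ holds its row sums.

**Measures of spread.** For a unit vector $\mathbf u$, let

$$H_\infty(\mathbf u)=-\log\max_v|\mathbf u(v)|^2,\qquad H_2(\mathbf u)=-\log \mathrm{loc}(\mathbf u),\qquad H_1(\mathbf u)=-\sum_v|\mathbf u(v)|^2\log|\mathbf u(v)|^2 .$$

Then $H_\infty\le H_2\le H_1$, and all three equal $\log m$ for a vector spread evenly on $m$ vertices. For simple $\mathbf M$, let $H_q(\mathbf M)$ be the mean of $H_q$ over its eigenvectors. This is continuous on the open set of simple matrices.

### 2.2. Packings and the Main Result

**Definition 2.1.** Let $\nu_t(\mathcal G)$ be the largest number of disjoint connected $t$-vertex sets in $\mathcal G$, and put

$$\rho(\mathcal G)=\frac1n\sum_{t=1}^n\nu_t(\mathcal G).$$

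The sequence $\nu_t$ is non-increasing, $\nu_1=n$, and $\nu_2$ is the matching number. Also $1\le\rho\le1+\ln n$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for every $\mathcal G$ and $q\in\{1,2,\infty\}$,*

$$c\,\rho(\mathcal G)\ \le\ \sup_{\hat{\mathbf L}}H_q(\hat{\mathbf L})\ \le\ \sup_{\mathbf M}H_q(\mathbf M)\ \le\ C\,\rho(\mathcal G),$$

*where $\hat{\mathbf L}$ ranges over simple reweighted Laplacians and $\mathbf M$ over all simple shift operators.*

*Remark* 2.3. By taking limits, a shift operator with repeated eigenvalues has *some* eigenbasis obeying the upper bound. This cannot hold for all its eigenbases, as the zero matrix shows.

## 3. On the Limits of Normalization

### 3.1. The Concern

Suppose that deleting a few vertices breaks the graph into small pieces. After the deletion, each eigenvector lives on one piece, and we would like to conclude that the eigenvectors were not much more spread before it. Standard perturbation bounds do not give this, because the weights may be arbitrarily large and the eigenvalue gaps arbitrarily small. We need a bound that uses only the rank of the change.

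### 3.2. Previous Discussions

**Specific operators.** Localization of Laplacian eigenvectors on networks was studied by McGraw & Menzinger (2008) and Hata & Nakao (2017). Buc-d'Alché & Knowles (2026) prove semilocalization near the spectral edge of inhomogeneous random graphs. For metric graphs, Berkolaiko et al. (2004) rule out quantum ergodicity on stars, and Kameni & Schubert (2014) estimate eigenfunction entropies.

**Varying the normalization.** Closest to our question, Yamamoto et al. (2026) vary vertex weights along a family that contains both standard Laplacians. Through a solvable defect model and simulations, they find that extremal modes are least localized near degree normalization.

**Arbitrary weights.** Monfared & Shader (2016) show that every connected graph supports a matrix with nowhere-zero eigenvectors, though the entries may be tiny. For quantum walks, Monterde (2026) gives trees on which no edge weighting achieves approximate uniform mixing. We know of no earlier estimate, for general graphs, of the spread achievable over all weights.

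### 3.3. Stability of Entropy under Vertex Deletion

For a simple $N\times N$ Hermitian matrix, write $\Phi(\mathbf A)=N\,H_1(\mathbf A)$.

**Lemma 3.1.** *Let $\mathbf A,\mathbf B$ be simple $N\times N$ Hermitian matrices with $\operatorname{rank}(\mathbf A-\mathbf B)\le r$, where $r\ge1$. Then*

$$|\Phi(\mathbf A)-\Phi(\mathbf B)|\le N(\log r+O(1)).$$

*Remark* 3.2. $\Phi$ is the matrix entropy of Ailon (2013), applied to the eigenvector matrix. The proof cuts the two spectra recursively, in the manner of geometric separator arguments (Miller et al., 1997).

### 3.4. From Packings to Separators

The next lemma supplies the vertices to delete. Its second part is used in Section 4.

**Lemma 3.3.** *Let $1\le t\le n$ and $\nu_t=\nu_t(\mathcal G)$.*

*(a) There are $S,R\subseteq\mathcal V$ with $|S|\le\nu_t$ and $|R|\le3t\nu_t$ such that every connected set with at least $t$ vertices meets $S$ or lies in $R$.*

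*(b) For every spanning tree $T$ and integer $1\le m\le\nu_t/4$, there is a spanning tree $T'$ with $\nu_t(T')\ge m$ and $\nu_s(T')\ge\nu_s(T)-3m$ for all $s$.*

*Remark* 3.4. Part (a) is known: it follows from the balanced crown decomposition of Casel et al. (2021, Theorem 7). We use their alternative between splitting a part and finding a cut vertex, but run it by edge exchanges in a tree, as in Fürer & Raghavachari (1994). This yields (b). The procedure also approximates $\rho$ within a factor of 4 in polynomial time.

Applying Lemmas 3.1 and 3.3(a) at all scales gives the ceiling.

**Theorem 3.5.** *Every simple shift operator on $\mathcal G$ satisfies $H_1(\mathbf M)=O(\rho(\mathcal G))$.*

## 4. On the Construction of Delocalized Fourier Bases

### 4.1. The Concern

There are two reasons to doubt that the ceiling can be reached. (1) **The packings conflict.** Each term of $\rho$ is optimized separately, while one operator must serve all scales. (2) **The weights are shared.** A tree has $2n-1$ parameters to control $n^2$ eigenvector entries, and many different modes must pass through the same hubs.

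### 4.2. One Spanning Tree for All Scales

The first difficulty costs only a constant factor.

**Theorem 4.1.** *Every connected graph has a spanning tree $T$ with $\nu_t(T)\ge\nu_t(\mathcal G)/56$ for all $t$ simultaneously.*

Root this tree. Let $T_w$ consist of $w$ and its descendants, and let $u\wedge v$ be the lowest common ancestor. The *height* $\mathrm{ht}(v)$ is the number of vertices on a longest downward path from $v$.

### 4.3. Sharing the Tree among Frequency Bands

**Definition 4.2.** A single vertex is a *doubling tree* of order 0. Joining two disjoint doubling trees of order $d$ by any edge gives one of order $d+1$.

A single vertex of $T$ is a *dyadic set* of order 0. A set $X\subseteq\mathcal V$ is dyadic of order $d+1$ if, for some $w$, both $X\cap T_w$ and $X\setminus T_w$ are dyadic of order $d$. A set is *level* if its vertices have equal height.

Doubling trees are the acyclic minor-minimal obstructions for treedepth (Dvořák et al., 2012). They support nearly flat eigenbases, even when their halves are not isomorphic.

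**Lemma 4.3.** *For every $d\ge0$ and $\delta>0$ there is a set $\Lambda$ of $2^d$ reals with the following property. Every doubling tree of order $d$ has a real shift operator, nonzero on every edge, with spectrum $\Lambda$ and with an orthogonal eigenvector matrix $\mathbf U$ such that $|2^d\mathbf U_{vi}^2-1|<\delta$ for all $v,i$. Moreover, the entrywise square $\mathbf U\circ\mathbf U$ is invertible.*

A dyadic set is usually disconnected, and the paths between its vertices overlap those of other dyadic sets. The next theorem gives each set its own frequency band. Within that band, the rest of the tree acts as wiring that simulates a doubling tree on the set.

**Theorem 4.4.** *For every partition of $\mathcal V$ into level dyadic sets $X$ and every $\delta>0$, the tree $T$ has a real simple shift operator with*

$$H_\infty(\mathbf M)\ge\frac1n\sum_X|X|\log|X|-\delta .$$

*Remark* 4.5. Creating couplings through off-resonant states is the idea behind perturbative gadgets (Kempe et al., 2006). Here no vertices may be added, and the same weights must work in every band. Our use of the implicit function theorem follows the Jacobian method for inverse eigenvalue problems (Monfared & Shader, 2016).

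It remains to find a good partition.

**Lemma 4.6.** *There is a partition of $\mathcal V$ into level dyadic sets such that, with $d(v)$ the order of the set containing $v$,*

$$\sum_t\nu_t(T)\le24\sum_v\max\{1,\ d(v),\ \log\mathrm{ht}(v)\}.$$

Theorem 4.4 realizes the terms $d(v)$, and cosine bases on long paths realize the terms $\log\mathrm{ht}(v)$. The better of the two gives the following result, which with Theorem 3.5 proves Theorem 2.2.

**Theorem 4.7.** *Every $\mathcal G$ has a simple reweighted Laplacian with $H_\infty(\hat{\mathbf L})\ge\rho(\mathcal G)/11000$.*

### 4.4. The Two Questions Together

The number $2^{H_2(\mathbf M)}$ is the geometric mean of $1/\mathrm{loc}(\mathbf u_i)$, so it measures how many vertices a mode occupies. Table 1 lists its optimum for several graphs.

*Table 1.* Best achievable spread. See Appendix B.6 for the computations.

| Graph | $\rho$ | Supremum of $2^{H_2}$ |
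|---|---|---|
| Tree of depth $d$ | at most $d+1$ | $2^{O(d)}$ |
| $K_{s,n-s}$ with $s\le n/2$ | $\Theta(\log 2s)$ | $(2s)^{\Theta(1)}$ |
| Complete $k$-ary tree of depth $d$ | $\Theta(d)$ | $n^{\Theta(1/\log k)}$ |
| Maximum degree $\Delta\ge2$ | $\Omega(\log n/\log\Delta)$ | $n^{\Omega(1/\log\Delta)}$ |

The last two rows show that $\Theta(1/\log\Delta)$ is the best exponent that can be guaranteed from the degree alone.

**Corollary 4.8.** *(a) For every $\varepsilon>0$ there is an infinite family of bounded-degree trees on which every simple shift operator has $\mathrm{loc}(\mathbf u_i)\ge n^{-\varepsilon}$ for at least $(1-\varepsilon)n$ eigenvectors.*

*(b) The complete binary tree has a simple reweighted Laplacian with $H_\infty\ge\log(n/4)$.*

## 5. Conclusion

Localization of the graph Fourier basis comes partly from the weights and partly from the edge set. The parameter $\rho$ measures, up to a constant factor, the entropy that the edge set allows. When $\rho=o(\log n)$, a dictionary of global modes cannot be the eigenbasis of any simple one-hop operator, whether designed or learned.

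## 6. Alternative Views

**Spread is only part of what makes a basis Fourier.** Our construction uses extreme weights and tiny eigenvalue gaps, so a filter with a moderate Lipschitz constant cannot separate the modes within a band. Its frequencies also need not agree with those of the original Laplacian. We have not determined the optimum when weight ratios are bounded, although the ceiling still applies.

**Constant factors matter in an exponent.** Theorem 2.2 decides whether the best spread is bounded, subpolynomial or polynomial. It does not decide which graphs allow $n^{1-o(1)}$, and we do not know this for the complete ternary tree.

## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Let $(x_i,\mathbf a_i)$ and $(y_j,\mathbf b_j)$ be the eigenpairs of $\mathbf A$ and $\mathbf B$. Regard them as $2N$ labels placed on the real line at their eigenvalues. At most two labels share a position. Join $i$ to $j$ with weight $\pi_{ij}=|\langle\mathbf a_i,\mathbf b_j\rangle|^2$, so that every label has weighted degree 1.

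For a set $W$ of labels, let $\mathbf P_W$ and $\mathbf Q_W$ project onto the spans of its $\mathbf A$-eigenvectors and its $\mathbf B$-eigenvectors. The total weight leaving $W$ is

$$\partial W=|W|-2\operatorname{tr}(\mathbf P_W\mathbf Q_W)=\|\mathbf P_W-\mathbf Q_W\|_F^2. \tag{1}$$

**Step 1: one cut.** We claim that any set $W$ of $m\ge16$ labels splits into two parts of size at most $7m/8$, with weight at most $3\sqrt{rm}$ between them.

Take a shortest closed interval containing at least $m/4$ labels of $W$. It has positive length. After applying the same affine map to $\mathbf A$ and $\mathbf B$, we may assume it is $[-1,1]$. By minimality, each of $(-3,-1)$, $[-1,1)$ and $(1,3)$ holds fewer than $m/4$ labels of $W$. Hence $(-3,3)$ holds at most $3m/4+2\le7m/8$.

Let $f(x)=1/(1+x^2)=\operatorname{Im}(x-\mathrm i)^{-1}$. By the resolvent identity, $f(\mathbf A)-f(\mathbf B)$ has rank at most $2r$. Its norm is at most 1, so

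$$\sum_{i,j}\pi_{ij}\,(f(x_i)-f(y_j))^2=\|f(\mathbf A)-f(\mathbf B)\|_F^2\le2r .$$

Choose $\theta$ uniformly in $(1/10,1/2)$ and split $W$ according to whether $f>\theta$. The region $f>\theta$ contains $[-1,1]$ and lies in $(-3,3)$, so the sizes are as claimed. Labels $i,j$ are separated with probability at most $\frac52|f(x_i)-f(y_j)|$. The weight inside $W$ is at most $m/2$. By Cauchy–Schwarz, the expected weight cut is at most $\frac52\sqrt{rm}$.

**Step 2: recursion.** Starting from all labels, split every set $W$ of size at least $16r$ into such parts $W',W''$. Let $\mathcal W_k$ be the family of split sets with size in $[16r(8/7)^k,16r(8/7)^{k+1})$. Its members are disjoint, so their splits cut total weight $O(N(7/8)^{k/2})$. An edge leaving $W'$ or $W''$ was cut at $W$ or at an ancestor of $W$. Summing over the families $\mathcal W_j$ with $j\ge k$ gives

$$\sum_{W\in\mathcal W_k}(\partial W'+\partial W'')=O\big(N(7/8)^{k/2}\big). \tag{2}$$

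**Step 3: entropy.** For $a,b\ge0$, put

$$\psi(a,b)=a^2\log\frac{a^2+b^2}{a^2}+b^2\log\frac{a^2+b^2}{b^2}.$$

Since $\partial_a\psi=2a\log\frac{a^2+b^2}{a^2}$, we have $\|\nabla\psi(\mathbf p)\|\le4\|\mathbf p\|$.

For a coordinate $v$, let $\mathbf p_{W,v}=(\|\mathbf P_{W'}\mathbf e_v\|,\|\mathbf P_{W''}\mathbf e_v\|)$, and define $\mathbf q_{W,v}$ likewise from $\mathbf Q$. Apply the entropy chain rule to each distribution $(|\mathbf a_i(v)|^2)_i$. The final parts have fewer than $16r$ labels, so

$$0\le\Phi(\mathbf A)-\sum_{W\text{ split}}\sum_v\psi(\mathbf p_{W,v})\le N\log(16r).$$

The same holds for $\mathbf B$ and $\mathbf q$. By the gradient bound, Cauchy–Schwarz and (1),

$$\sum_v|\psi(\mathbf p_{W,v})-\psi(\mathbf q_{W,v})|\le4\sum_v\max(\|\mathbf p_{W,v}\|,\|\mathbf q_{W,v}\|)\,\|\mathbf p_{W,v}-\mathbf q_{W,v}\|\le4\sqrt{|W|(\partial W'+\partial W'')}.$$

By Cauchy–Schwarz and (2), the sum over $\mathcal W_k$ is $O(N(7/8)^{k/4})$. The sum over $k$ is therefore $O(N)$. ∎

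### A.2. Proof of Lemma 3.3

We maintain a spanning forest $F$, initially a spanning tree $T$, whose components all have at least $t$ vertices. Each component has at most one marked vertex, and $S$ is the set of current marks. The *branches* of a marked component are the pieces left by removing its mark. Repeatedly perform the first available operation:

1. **Split.** Delete an edge of $F$ with at least $t$ vertices on each side, and erase the mark of that component.
2. **Mark.** In an unmarked component with at least $2t$ vertices, mark a centroid.
3. **Move.** Take a branch $Q$ of a component with at least $3t$ vertices, and an edge of $\mathcal G$ from $Q$ to a vertex outside $Q\cup S$. Insert this edge and delete the edge from $Q$ to its mark.

**Invariant.** Whenever no split is available, every marked component has at least $2t$ vertices and all its branches have fewer than $t$.

This holds on marking, since a branch at a centroid with at least $t$ vertices would allow a split. A move leaves more than $2t$ vertices in the source component. Suppose it enlarges a branch of a marked component to $t$ or more vertices. The rest of that component has at least $2t-(t-1)$ vertices, or at least $3t-2(t-1)$ if the move was internal. So the component is split, and its mark erased, before the next move.

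**Termination.** There are fewer than $n$ splits, and between splits marks are only added. While $S$ is fixed, each move reduces the number of components of $F-S$. Thus the process stops after polynomially many steps, with $m^*\le\nu_t$ components.

**Part (a).** Let $R$ be the union of the final components with fewer than $3t$ vertices. Then $|S|\le m^*$ and $|R|\le3tm^*$. A vertex outside $S\cup R$ lies in a branch that cannot move. That branch is a component of $\mathcal G-S$ with fewer than $t$ vertices, which proves (a). It also follows that

$$\nu_t\le|S|+|R|/t\le4m^* .$$

**Part (b).** Since $m\le m^*$, we may stop when there are first $m$ components. Let components keep their identity through moves. At most $2m-1$ components have then existed, each marked at most once.

Let $Z$ contain all vertices ever marked and one endpoint of each of the $m-1$ split edges. Then $|Z|\le3m$, and every deleted edge meets $Z$. Extend $F$ to a spanning tree $T'$. The components of $F$ show that $\nu_t(T')\ge m$. Every subtree of $T$ avoiding $Z$ survives in $T'$, so any packing loses at most $3m$ members. ∎

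### A.3. Proof of Theorem 3.5

The discriminant of each principal submatrix $\mathbf M[Y]$ is a nonzero polynomial in the diagonal entries. By continuity, we may perturb the diagonal and assume that all these submatrices are simple.

For $\emptyset\ne S\subseteq Y$, compare $\mathbf M[Y]$ with the direct sum of $\mathbf M[Y\setminus S]$ and a generic diagonal matrix on $S$. Their difference has rank at most $2|S|$. Lemma 3.1 gives

$$\Phi(\mathbf M[Y])\le\sum_Z\Phi(\mathbf M[Z])+|Y|\,(\log|S|+O(1)), \tag{3}$$

where $Z$ ranges over the components of $\mathcal G[Y\setminus S]$.

For $1\le k\le\log n$, take $S_k,R_k$ from Lemma 3.3(a) with $t=2^k$. For $k=0$, take $S_0=\mathcal V$ and $R_0=\emptyset$, which satisfy the same conclusions.

We apply (3) recursively, starting from $\mathcal V$. For a connected set $Y$, let $j=\lfloor\log|Y|\rfloor$, and let $k\le j$ be largest with $|Y\cap R_k|\le|Y|/2$. Delete $S=Y\cap S_k$. This set is nonempty, because $|Y|\ge2^k$ and $Y\not\subseteq R_k$.

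From $\log x\le x$ we get $\log|S|\le j-k+1+2^k|S|/|Y|$. If $k=j$, then also $|Y|<2\cdot2^k|S|$. In all cases, the last term of (3) is therefore

$$O\big(2^k|S|+(j-k)|Y|\big).$$

The deleted sets are disjoint, so the terms $2^k|S|$ sum to at most $\sum_k2^k|S_k|$.

For the other terms, say that $Y$ *charges* each scale $i$ with $k<i\le j$. By the choice of $k$, this implies $|Y|<2|Y\cap R_i|$. Fix $i$, and suppose that $Y$ charges $i$. Any later set inside $Y$ that charges $i$ is connected, avoids $S_k$, and has at least $2^i>2^k$ vertices. It thus lies in $Y\cap R_k$, which is at most half of $Y$.

Among the nested sets charging $i$, the total size therefore at least halves from each generation to the next. The outermost ones are disjoint, so all these sets have total size at most $4|R_i|$. Consequently

$$\Phi(\mathbf M)=O\Big(\sum_k\big(2^k|S_k|+|R_k|\big)\Big)=O\Big(\sum_k2^k\nu_{2^k}\Big)=O\Big(\sum_t\nu_t\Big),$$

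where the last step uses monotonicity of $\nu_t$. ∎

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

For each $j\ge0$ with $4\cdot8^j\le n$, let $t_j$ be the largest $t$ with $\nu_t(\mathcal G)\ge4\cdot8^j$. Start from any spanning tree and apply Lemma 3.3(b) with $(t,m)=(t_j,8^j)$, in decreasing order of $j$. The final tree satisfies

$$\nu_{t_j}(T)\ge8^j-3\sum_{i<j}8^i\ge\tfrac47\,8^j .$$

If $4\cdot8^j\le\nu_t(\mathcal G)<32\cdot8^j$, then $t\le t_j$, and so $\nu_t(T)\ge\frac47 8^j\ge\nu_t(\mathcal G)/56$. If $1\le\nu_t(\mathcal G)<4$, use $\nu_t(T)\ge1$. ∎

### B.2. Proof of Lemma 4.3

The case $d=0$ is trivial. For order $d+1$, apply the lemma at order $d$ with a small $\delta'$, obtaining a spectrum $\{\lambda_i\}$. Let $\mathbf A,\mathbf B$ be the resulting operators on the two halves, with eigenvectors $\mathbf a_i,\mathbf b_i$, and let $xy$ be the joining edge. Put $c_i=2^d\mathbf a_i(x)\mathbf b_i(y)$ and $\beta=1+\delta'$. Then $1-\delta'<|c_i|<\beta$.

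By the invertibility hypothesis, there are diagonal matrices $\mathbf D_A(\xi)$ and $\mathbf D_B(\zeta)$, linear in $\xi,\zeta\in\mathbb R^{2^d}$, with $\mathbf a_i^\top\mathbf D_A(\xi)\mathbf a_i=\xi_i$ and $\mathbf b_i^\top\mathbf D_B(\zeta)\mathbf b_i=\zeta_i$. Consider

$$\mathbf A\oplus\mathbf B+\varepsilon\Big(\mathbf D_A(\xi)\oplus\mathbf D_B(\zeta)+2^d(\mathbf e_x\mathbf e_y^\top+\mathbf e_y\mathbf e_x^\top)\Big).$$

For small $\varepsilon$, project $\mathbf a_i,\mathbf b_i$ onto the two-dimensional spectral subspace near $\lambda_i$ and orthonormalize. In this basis the operator equals $\lambda_i\mathbf I+\varepsilon\mathbf K_i$, where $\mathbf K_i$ is analytic in $(\varepsilon,\xi,\zeta)$ and

$$\mathbf K_i\big|_{\varepsilon=0}=\begin{pmatrix}\xi_i&c_i\\c_i&\zeta_i\end{pmatrix}.$$

We solve $\operatorname{tr}\mathbf K_i=0$ and $\det\mathbf K_i=-\beta^2$ for all $i$. At $\varepsilon=0$, a solution is

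$$\xi_i=-\zeta_i=\sqrt{\beta^2-c_i^2}\in(0,2\sqrt{\delta'}).$$

There the Jacobian in $(\xi,\zeta)$ is block diagonal, with block determinants $\xi_i-\zeta_i\ne0$. The implicit function theorem gives a solution for every small $\varepsilon>0$. The spectrum is then exactly $\{\lambda_i\pm\varepsilon\beta\}$.

As $\varepsilon\to0$, the eigenvectors tend to combinations of $\mathbf a_i$ and $\mathbf b_i$ with squared coefficients $(1\pm\xi_i/\beta)/2$. This gives the required flatness when $\delta'$ is small enough.

The limit of $\mathbf U\circ\mathbf U$ is the product of $(\mathbf U_A\circ\mathbf U_A)\oplus(\mathbf U_B\circ\mathbf U_B)$ and, up to permutations, a direct sum of $2\times2$ blocks with determinants $\xi_i/\beta\neq0$. So it is invertible. There are finitely many doubling trees of order $d+1$, and one small $\varepsilon$ serves them all. ∎

### B.3. Proof of Theorem 4.4

**Step 1: a doubling tree for each set.** Order each part $X$ recursively, placing $X\setminus T_w$ before $X\cap T_w$. A vertex $z$ with $X\cap T_z\ne\emptyset$ is *owned* by the first element of $X\cap T_z$. The vertices owned by $u$ form an upward path from $u$.

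If $u$ is not first in $X$, let $a(u)$ be its lowest ancestor that it does not own, and let $p(u)$ be the owner of $a(u)$. Then $p(u)$ precedes $u$, and $a(u)=u\wedge p(u)$. If $p(u)$ is not first, then $a(p(u))$ is a proper ancestor of $a(u)$.

The pairs $\{u,p(u)\}$ form a doubling tree on $X$. Indeed, $p$ agrees with the corresponding map of each half wherever that map is defined, and it sends the first element of $X\cap T_w$ into $X\setminus T_w$. Let $\mathbf N_X$ be the operator on this tree from Lemma 4.3, flat enough that each eigenvector has $H_\infty>\log|X|-\delta$.

**Step 2: exponents.** Let $\ell(v)=n-\mathrm{ht}(v)$. It is constant on each part and strictly increases down the tree. Process the parts in increasing order of $\ell$, and each part in its own order. Define integers

$$e(u)=\begin{cases}0&\text{if $u$ is first in its part},\\ 2g(a(u))-e(p(u))&\text{otherwise},\end{cases}\qquad g(u)=10^{\ell(u)}+e(u).$$

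We claim that $10^{\ell(u)}\le g(u)\le2\cdot10^{\ell(u)}$, and that every non-first $u$ satisfies

$$\tfrac85\,g(a(u))\le e(u)\le2g(a(u)). \tag{4}$$

For vertices already processed, the first claim shows that $g$ grows by a factor of at least 5 from parent to child. Hence $0\le e(p(u))\le\frac25g(a(u))$, which gives (4). Then $0\le e(u)\le4\cdot10^{\ell(u)-1}$, which completes the induction.

Now let $u$ precede $v$ in $X$, and put $z=u\wedge v$. We claim that

$$e(u)+e(v)\ge2g(z),\quad\text{with equality exactly when }u=p(v). \tag{5}$$

Equality for $u=p(v)$ is the definition, so suppose $u\ne p(v)$. Since $v$ does not own $z$, the vertex $a(v)$ is $z$ or lies below it. If it lies below, (4) gives $e(v)\ge8g(z)$. If $a(v)=z$, then $u$ does not own $z$ either, and (4) gives $e(u)+e(v)\ge\frac{16}5g(z)$.

**Step 3: weights.** From here on, implied constants may depend on everything except a small parameter $\eta>0$. Choose distinct reals $\omega_X$. For $v\in X$, write $\omega(v)=\omega_X$ and $\tau_X=2\cdot10^{\ell(v)}$.

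Put $\gamma(v)=c_v\eta^{g(v)}$, with nonzero constants $c_v$ specified below. Give the edge from $v$ to its parent $w$ the weight $\gamma(v)/\gamma(w)=O(\eta)$. Let $\theta_v$ be the diagonal entries of $\mathbf M$. For each part, consider the Schur complement

$$\mathbf F_X=\mathbf M[X]-\omega_X\mathbf I+\mathbf M[X,X^c]\,(\omega_X\mathbf I-\mathbf M[X^c])^{-1}\,\mathbf M[X^c,X].$$

It is analytic in $(\eta,\theta)$ near $(0,\omega)$. At $\eta=0$, its diagonal entries are $\theta_v-\omega(v)$. The implicit function theorem therefore gives $\theta=\omega+O(\eta)$ such that

$$\mathbf F_X(v,v)=\eta^{\tau_X}\mathbf N_X(v,v)\qquad\text{for all $X$ and all }v\in X.$$

For distinct $u,v\in X$, expand the inverse in a Neumann series about its diagonal. This writes $\mathbf F_X(u,v)$ as a sum over walks from $u$ to $v$ with interior outside $X$. The tree path is such a walk, because its interior vertices have greater height than $u$ and $v$. Every other walk uses all edges of this path, and each additional step contributes a factor $O(\eta)$. Hence

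$$\mathbf F_X(u,v)=\kappa_{uv}\,\frac{\gamma(u)\gamma(v)}{\gamma(u\wedge v)^2}\,(1+O(\eta)),\qquad\kappa_{uv}=\prod_{w\text{ interior to the path}}\frac1{\omega_X-\omega(w)} .$$

Choose the constants in the processing order of Step 2. Set $c_u=1$ if $u$ is first. Otherwise determine $c_u\neq0$ by

$$\kappa_{u,p(u)}\,c_u\,c_{p(u)}/c_{a(u)}^2=\mathbf N_X(u,p(u)).$$

The exponent of $\eta$ in $\mathbf F_X(u,v)$ is $\tau_X+e(u)+e(v)-2g(u\wedge v)$. So (5) gives, for all parts at once,

$$\mathbf F_X=\eta^{\tau_X}(\mathbf N_X+O(\eta)).$$

**Step 4: eigenvectors.** Let $(\mu,\mathbf w)$ be an eigenpair of $\mathbf N_X$ with $\|\mathbf w\|=1$. In coordinates $(X,X^c)$, put

$$\mathbf f=\big(\mathbf w,\ (\omega_X\mathbf I-\mathbf M[X^c])^{-1}\mathbf M[X^c,X]\,\mathbf w\big)=(\mathbf w,O(\eta)).$$

Then $(\mathbf M-\omega_X\mathbf I)\mathbf f=(\mathbf F_X\mathbf w,\mathbf 0)$, and so

$$\|\mathbf M\mathbf f-(\omega_X+\eta^{\tau_X}\mu)\mathbf f\|=O(\eta^{\tau_X+1}).$$

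Thus $\mathbf M$ has an eigenvalue within $O(\eta^{\tau_X+1})$ of $\omega_X+\eta^{\tau_X}\mu$. For small $\eta$ these $n$ intervals are disjoint, so each contains exactly one eigenvalue and $\mathbf M$ is simple. All other eigenvalues are at distance $\Omega(\eta^{\tau_X})$ from this one. Its unit eigenvector is therefore $(\mathbf w,\mathbf 0)+O(\eta)$, up to sign. The theorem follows on taking $\eta$ small. ∎

### B.4. Proof of Lemma 4.6

Build the partition greedily, each time taking a level dyadic set of largest order among the unused vertices. Let $b(v)=\max\{1,d(v),\log\mathrm{ht}(v)\}$, and let $W_k=\{v:b(v)\le k\}$ for integers $k\ge1$.

The set $W_k$ contains no level dyadic set of order $k+1$. If it did, that set would still have been unused when the greedy rule first chose an order at most $k$.

**Step 1: $W_k$ contains no dyadic set of order above $5k$.** Suppose that $X$ is dyadic of order $D$, and that $Y\subseteq X$ contains no dyadic set of order $h+1$, where $h\ge-1$. Then

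$$|Y|\le2^h(3/2)^D. \tag{6}$$

This is clear for $h=-1$, when $Y$ is empty, and for $D=0$. Otherwise, the portions of $Y$ in the two halves of $X$ cannot both contain a dyadic set of order $h$. As in the Sauer–Shelah recursion, induction gives $|Y|\le(2^h+2^{h-1})(3/2)^{D-1}$, which is (6).

If $X\subseteq W_k$, then $X$ has at most $2^k$ height classes, each satisfying (6) with $h=k$. Hence $2^D\le4^k(3/2)^D$, and so $D\le5k$.

**Step 2: one deletion lowers the order.** Let $Q$ be a subtree meeting $W_k$, and let $D$ be the largest order of a dyadic subset of $Q\cap W_k$. Consider the subtrees of $Q$ that contain such a subset of order $D$.

Suppose that two of them were disjoint, and let $w$ be the deeper of their two top vertices, with ties broken arbitrarily. Then $T_w$ contains one subtree and misses the other. The union of their dyadic sets would have order $D+1$, which is impossible.

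So these subtrees meet pairwise. By the Helly property of subtrees, they share a vertex. After deleting it, no component of what remains of $Q$ contains a dyadic subset of $W_k$ of order $D$.

**Step 3: counting.** Dismantle $T$ in rounds, each of which deletes one vertex from every current component. By Steps 1 and 2, all remaining vertices of $W_k$ can be deleted in $5k+1\le6k$ rounds. Do this for $k=1,2,4,\dots$ in turn. Then each vertex $v$ is deleted in some round $r(v)\le24\,b(v)$.

Let $s(x)$ be the size of the component from which $x$ is deleted. Double counting gives $\sum_xs(x)=\sum_vr(v)$. In any connected $t$-vertex set, the first vertex deleted has $s(x)\ge t$. Therefore

$$\sum_t\nu_t(T)\le\sum_t|\{x:s(x)\ge t\}|=\sum_xs(x)\le24\sum_vb(v).\qquad∎$$

### B.5. Proof of Theorem 4.7

Take $T$ from Theorem 4.1, and let $\sigma$ be the supremum of $H_\infty$ over real simple shift operators on $T$. With the partition of Lemma 4.6, Theorem 4.4 gives $\sigma\ge\frac1n\sum_vd(v)$.

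**Long paths.** Link each vertex that has children to one child of largest height. This partitions $T$ into paths, and the path through $v$ has at least $\mathrm{ht}(v)$ vertices. The Laplacian of an $m$-vertex path is simple, and its cosine eigenvectors have squared entries at most $2/m$. Take the direct sum of these Laplacians, shifted to have disjoint spectra. This gives $\sigma\ge\frac1n\sum_v\log\mathrm{ht}(v)-1$. By Lemma 4.6,

$$\rho(T)\le24\,(1+\sigma+(\sigma+1))=48(1+\sigma).$$

**Removing the additive constant.** Let $L$ be the number of childless vertices. If $L>n/2$, pair up as many of them as possible and leave all other vertices as singletons. Theorem 4.4 then gives $\sigma\ge2\lfloor L/2\rfloor/n\ge1/3$. Otherwise, the $L$ paths above contain a matching that covers at least $n-L\ge n/2$ vertices, and $2\times2$ blocks give $\sigma\ge1/2$. In both cases,

$$\rho(\mathcal G)\le56\cdot48\cdot4\,\sigma=10752\,\sigma .$$

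**Conversion to a Laplacian.** Take a real simple $\mathbf M$ on $T$ with $H_\infty(\mathbf M)$ close to $\sigma$. Since $T$ is a tree, conjugation by a diagonal sign matrix makes all off-diagonal entries nonpositive. Then subtract a tiny positive number on every edge of $\mathcal G$. The matrix stays simple, and $H_\infty$ changes arbitrarily little.

By Perron–Frobenius, the least eigenvalue $\lambda_1$ now has a positive eigenvector $\boldsymbol\phi$. For small $s>0$, the matrix $\mathbf P=\mathbf I-s(\mathbf M-\lambda_1\mathbf I)$ is positive on the edges and the diagonal, and $\mathbf P\boldsymbol\phi=\boldsymbol\phi$. The weights $\mathbf A_{uv}=\phi_u\mathbf P_{uv}\phi_v$ have row sums $\phi_u^2$. Their normalized Laplacian is $s(\mathbf M-\lambda_1\mathbf I)$, which has the same eigenvectors as $\mathbf M$. ∎

### B.6. Table 1 and Corollary 4.8

**Trees of depth $d$.** The top vertex $v$ of a connected $t$-vertex set has $|T_v|\ge t$. Hence $\sum_t\nu_t\le\sum_v|T_v|\le(d+1)n$.

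**Complete bipartite graphs.** For $t\ge2$ we have $\nu_t=\min(s,\lfloor n/t\rfloor)$. Together with $\nu_1=n$, these sum to $\Theta(n\log2s)$.

**Complete $k$-ary trees.** Let $n_j=1+k+\dots+k^j$ and $n_{-1}=0$. For each of the $k^j$ values $t\in(n_{j-1},n_j]$, the complete subtrees of depth $j$ give $\nu_t\ge k^{d-j}$. Since $n\le2k^d$, we obtain $(d+1)/2\le\rho\le d+1$.

**Maximum degree $\Delta$.** Let $t\le n/2$. In a rooted spanning tree, repeatedly cut off a minimal descendant subtree with at least $t$ vertices. The pieces have sizes in $[t,\Delta t]$ and cover at least $n/2$ vertices. A piece of size $m$ counts towards $\nu_s$ for at least $m/2$ values $s\in(t/2,\Delta t]$. So this range contributes at least $n/4$ to $\sum_s\nu_s$. The ranges for $t=(2\Delta)^i$ are disjoint, which gives $\rho=\Omega(\log n/\log\Delta)$.

**Corollary 4.8(a).** For $k$ large in terms of $\varepsilon$, Theorem 3.5 gives $H_2(\mathbf M)\le\varepsilon^2\log n$ on every complete $k$-ary tree. Apply Markov's inequality over the eigenvectors.

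**Corollary 4.8(b).** Each level of the complete binary tree of depth $d$ is a level dyadic set. For this partition,

$$\frac1n\sum_{j=0}^dj\,2^j>d-1>\log(n/4).$$

Apply Theorem 4.4 and the conversion in Appendix B.5. ∎
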